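# A cube-root oracle lower bound for minimum power covers of supermodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a set of directed edges is obtained by charging every node the largest cost among its outgoing edges. Nutov (2010) showed that, with suitable oracles, a min-power cover of an intersecting family on $n$ nodes can be approximated within $O(\ln n)$. His evidence against an extension to intersecting supermodular functions was a conditional bound of $2^{\log^{1-\varepsilon}n}$. We prove an unconditional polynomial bound: when parallel edges are allowed, every algorithm that makes polynomially many value queries has ratio $\Omega(n^{1/3}/\ln n)$. The hard instances have unit costs and a polynomially bounded, fully supermodular function. They are also *two-sided*: each edge has its tail outside all sets of positive value, or its head inside all of them. For polynomially bounded two-sided instances we give a randomized $O(n^{1/3}\ln^{4/3}n)$-approximation algorithm, so on this class the exponent $1/3$ is exact. If the function is given by a circuit that is promised to be supermodular, then ratio $n^{1/6-\varepsilon}$ is impossible in polynomial time unless NP = RP.

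*Keywords:* Power minimization; Directed graphs; Supermodular functions; Oracle lower bounds; Hardness of approximation

## 1. Introduction and preliminaries

A wireless station that pays for one link gets all its cheaper links for free. Accordingly, for a set $I$ of directed edges with non-negative costs, the *power* $p(I)$ is the sum, over the tails $v$ of edges in $I$, of the largest cost of an edge of $I$ with tail $v$. Parallel edges are allowed throughout.

Many connectivity requirements can be expressed by an integer-valued set-function $f$ on the node set $V$. We say that $I$ *covers* $f$ if every $X\subseteq V$ is entered by at least $f(X)$ edges of $I$. A set $X$ is *positive* if $f(X)>0$. The function $f$ is *supermodular* if
$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$$
for all $X,Y$. It is *positively intersecting supermodular* if this holds whenever $X,Y$ are positive and intersect.

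**Min-Power Set-Function Edge-Cover**
*Instance:* A positively intersecting supermodular function $f$ on $V$, and an edge set $\mathcal I$ with costs that covers $f$.
*Objective:* Among the subsets of $\mathcal I$ that cover $f$, find one of least power.

Let $n=|V|$ and $k=\max_X f(X)$; we assume $k\ge1$. For $k=1$ the positive sets form an intersecting family. For this case Nutov [12] obtained ratio $3H(n)$, where $H(n)$ is the $n$th harmonic number, extending the logarithmic ratio of [1] for arborescences. His algorithm accesses the family through two oracles, which return minimal members and min-cost covers of certain subfamilies. Applying it $k$ times gives ratio $O(k\ln n)$.

It is asked in [12] whether the logarithmic ratio extends to arbitrary $k$. As observed there, this is unlikely, because the problem includes Min-Power $k$-Edge-Outconnected Subgraph. Lando and Nutov [11], building on [10], showed that the latter has no ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. This bound is conditional, and it leaves room for ratio $n^{\varepsilon}$ for every $\varepsilon>0$. We rule out such ratios for the set-function problem, already on the following class.

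**Definition 1.1.** A *source edge* is an edge whose tail lies in no positive set. A *sink edge* is an edge whose head lies in every positive set. An instance is *two-sided* if $f$ is supermodular and every edge of $\mathcal I$ is a source edge or a sink edge.

A *query* specifies a set $X$ and returns $f(X)$. A randomized algorithm has ratio $\gamma$ if, with probability at least $1/2$, it returns a cover of power at most $\gamma$ times the optimum. Our main result places no restriction on running time.

**Theorem 1.1.** *There is a constant $C>0$ with the following property. For all positive integers $n,\tau$ with $4\mid n$, there is a distribution on two-sided $n$-node instances with unit costs and $k\le n^3$, on which every algorithm that makes at most $q$ queries finds a cover of power at most*
$$C\left(\frac{n}{\tau\ln^2 n}\right)^{1/3}\cdot\mathsf{opt}$$
*with probability at most $2(q+1)e^{-\tau}$. In particular, every randomized algorithm that makes polynomially many queries has ratio $\Omega(n^{1/3}/\ln n)$.*

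Thus, for fixed $0<\varepsilon<1/3$, ratio $n^{1/3-\varepsilon}$ requires $\exp(\Omega(n^{3\varepsilon}/\ln^2n))$ queries.

The analogues of the two oracles of [12] do not help a polynomial-time algorithm. For supermodular $f$, polynomially many queries suffice to find a most violated set that contains one given node and avoids another, and also to find a min-cost cover [5,7].

Polynomial hardness persists when the algorithm is given a full description of $f$.

**Theorem 1.2.** *Fix $0<\varepsilon<1/6$. Unless NP = RP, no randomized polynomial-time algorithm has ratio $n^{1/6-\varepsilon}$ when $f$ is given by a Boolean circuit of size polynomial in $n$. This holds under the promise that the instance is two-sided, has unit costs, and has $k\le n^3$.*

Finally, Theorem 1.1 is optimal for two-sided instances up to a polylogarithmic factor.

**Theorem 1.3.** *Two-sided instances, with $f$ given by a value oracle, admit a randomized polynomial-time algorithm with ratio $O((n\ln n)^{1/3}\ln(nk))$.*

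These results have two limitations. The lower bounds concern set-functions, and we do not claim them for connectivity problems in explicitly given graphs. Also, we do not determine the best exponent for instances that are not two-sided.

The proof of Theorem 1.1 uses the familiar scheme of hiding a random set in a function; see [4,6,14]. The polynomial bounds of [6,14] hide a set on which a submodular function is unusually *small*. A cheap cover, however, corresponds to a set on which the supplied connectivity is unusually *large*, and a monotone submodular function cannot conceal a large gain from the greedy algorithm. Indeed, two-sided instances with only one kind of edge have ratio $O(1+\ln k)$, by the reduction in Section 4 and [16]. Our main step is to construct a function in which the hidden source edges and the hidden sink edges are useful only together.

To derive Theorem 1.2 we use the method of Dobzinski and Vondrák [3], who replace a random hidden set by a codeword of a list-decodable code. Theorem 1.3 runs a greedy algorithm on a randomly smoothed deficiency function. The closest earlier algorithms are the $O(n^{1/3}\log^{2/3}n)$-approximation for Min-Rep [2], and the $O(\sqrt{k\ln k})$-approximation for Bipartite Fixed-Cost $k$-Flow [9].

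Section 2 contains the construction. Section 3 deduces the two lower bounds from it, and Section 4 gives the algorithm.

**Notation.** We write $[N]=\{1,\dots,N\}$. The number of edges of $I$ entering $X$ is $d_I^{in}(X)$, and $\mathsf{opt}$ is the least power of a cover. The *second difference* of a set-function $g$ at $X$, for distinct $i,j\notin X$, is
$$g(X+i+j)-g(X+i)-g(X+j)+g(X).$$
A function is submodular exactly when all its second differences are non-positive.

## 2. A supermodular function with a hidden cover

Positive integers $N,w,D,\tau,\lambda$ are *admissible* if
$$\lambda\ge 3+2\ln N\qquad\text{and}\qquad 5\tau\sqrt{\lambda D}\le w\le\min\{D\tau,N\}.\tag{1}$$
Fix such integers. Note that (1) implies $D\ge2$ and $2\tau\le N$. Put
$$\rho=1/D,\qquad M=8DN,\qquad K=Mw^2.$$

Let $V=\{r_i,a_i,b_i,t_i:i\in[N]\}$. For each $i$, the set $\mathcal I$ contains a *bundle* of $K$ parallel edges $r_ia_i$ and a bundle of $K$ parallel edges $b_it_i$. All costs are $1$. For $X\subseteq V$ and $I\subseteq\mathcal I$ define
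$$P(X)=\{i:a_i\notin X\},\qquad Q(X)=\{i:b_i\in X\},$$
$$P(I)=\{i:I\text{ has an edge }r_ia_i\},\qquad Q(I)=\{i:I\text{ has an edge }b_it_i\}.$$
Then $p(I)=|P(I)|+|Q(I)|$.

**Definition 2.1.** Let $H\subseteq[N]$. A set $P\subseteq[N]$ is *light* for $H$ if $|P\cap H|\le\rho|P|+\tau$, and *heavy* otherwise.

**Theorem 2.1** (The Hidden Cover Theorem). *There are integer-valued supermodular functions $f_H\le K$ on $V$, one for each $H\subseteq[N]$ with $|H|\le w$, that satisfy the following.*

1. *Every positive set contains all the nodes $t_i$ and none of the nodes $r_i$.*
2. *If $P(X)$ and $Q(X)$ are light for $H$, then $f_H(X)=f_\emptyset(X)$.*
3. *If $|H|=w$, then $f_H$ has a cover $I\subseteq\mathcal I$ of power $2w$.*
4. *If $I\subseteq\mathcal I$ covers $f_H$ and $p(I)\le D\tau$, then $P(I)$ or $Q(I)$ is heavy for $H$.*

*Given the parameters, $H$ and $X$, the value $f_H(X)$ can be computed in polynomial time.*

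The rest of this section proves the theorem. For $P,Q\subseteq[N]$ let
$$u=|P\cap H|,\quad x=\rho|P|+\tau,\qquad v=|Q\cap H|,\quad y=\rho|Q|+\tau.$$
Thus $0\le u,v\le w$ and $1\le\tau\le x,y\le N$. Define
$$\psi(u,x)=\begin{cases}2x-u&\text{if }u\le x,\\ x^2/u&\text{if }u\ge x.\end{cases}$$
This function is continuously differentiable, and $0\le\psi(u,x)\le2x$. Let $g=g_0+h$, where
$$g_0(P,Q)=5Dxy\,(\lambda-\ln(xy)),$$
$$h(P,Q)=(2x-u)(2y-v)-\psi(u,x)\,\psi(v,y).$$

The term $g_0$ does not depend on $H$. The term $h$ vanishes when $P$ and $Q$ are light, and it is close to $uv$ when both are very heavy. Some second differences of $h$ have the wrong sign. The next lemma shows that they are small enough for $g_0$ to correct them.

**Lemma 2.2.** *The second differences of $g$ are at most $-\rho/N$ when both elements are added to the same argument. They are at least $\rho$ when one element is added to each argument.*

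**Proof.** Extend $u,x,v,y$ affinely from incidence vectors to $[0,1]^N\times[0,1]^N$. This extends $g$ as well. Let $\partial_i$ and $\partial'_j$ denote partial derivatives in the first and the second argument, respectively. Let $\chi$ be the incidence vector of $H$.

Since $\chi_i\ne\rho$, a segment in direction $i$ of the first argument meets the hyperplane $u=x$ at most once. The same holds for the second argument and $v=y$. Hence the first derivatives of $g$ are continuous and piecewise smooth along each coordinate. Every second difference is therefore the integral of a mixed derivative over a unit square, and it suffices to bound these derivatives.

Let $\sigma=x/\max\{u,x\}$ and $\sigma'=y/\max\{v,y\}$; both lie in $(0,1]$. We have
$$\partial_i\psi(u,x)=2\rho\sigma-\chi_i\sigma^2.$$
If $u<x$, then $\partial_i\partial_j\psi(u,x)=0$. If $u>x$, then
$$\partial_i\partial_j\psi(u,x)=\frac2u(\rho-\sigma\chi_i)(\rho-\sigma\chi_j)\ge-\frac{2\rho}{x}.$$
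Indeed, the product of the two brackets is a square if $\chi_i=\chi_j$, and equals $\rho(\rho-\sigma)\ge-\rho$ otherwise. Consequently,
$$\partial_i\partial_jh=-\psi(v,y)\,\partial_i\partial_j\psi(u,x)\le4\rho y/x.$$
As $\partial_i\partial_jg_0=-5\rho y/x$, we obtain $\partial_i\partial_jg\le-\rho y/x\le-\rho/N$. The second argument is symmetric.

For one coordinate in each argument, possibly with $i=j$, we have
$$\begin{aligned}
\partial_i\partial'_jh&=(2\rho-\chi_i)(2\rho-\chi_j)-(2\rho\sigma-\chi_i\sigma^2)(2\rho\sigma'-\chi_j\sigma'^2)\\
&=4\rho^2(1-\sigma\sigma')+\chi_i\chi_j(1-\sigma^2\sigma'^2)-2\rho\chi_i(1-\sigma^2\sigma')-2\rho\chi_j(1-\sigma\sigma'^2)\\
&\ge-4\rho.
\end{aligned}$$
By (1), $\partial_i\partial'_jg_0=5\rho(\lambda-\ln(xy)-2)\ge5\rho$. Thus $\partial_i\partial'_jg\ge\rho$. □

**Lemma 2.3.** *For all $P,Q$ we have $g(P,Q)\ge uv+1$. If $P,Q$ are light and $|P|,|Q|\le D\tau$, then $g(P,Q)\le\frac45w^2$.*

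**Proof.** Since $\psi(u,x)\psi(v,y)\le4xy$,
$$h\ge uv-2xv-2yu\ge uv-2w(x+y).$$
By (1),
$$g_0\ge15Dxy\ge15D\tau\max\{x,y\}\ge7w(x+y).$$
Adding these inequalities gives the first claim. In the second claim $h=0$ and $x,y\le2\tau$. Hence $g\le20\lambda D\tau^2\le\frac45w^2$, by (1). □

We now make the values integral. Fix a deterministic polynomial-time procedure that, given $|P|$ and $|Q|$, returns an integer $G_0(P,Q)$ within distance $1$ of $Mg_0(P,Q)$. Put
$$G(P,Q)=G_0(P,Q)+\lfloor Mh(P,Q)\rfloor,$$
so that $|G-Mg|\le2$. Define
$$f_H(X)=K-G(P(X),Q(X))-K\big(|\{i:r_i\in X\}|+|\{i:t_i\notin X\}|\big).\tag{2}$$

**Proof of Theorem 2.1.** Clearly (2) can be evaluated in polynomial time.

The second differences of $G$ and of $Mg$ differ by at most $8=M\rho/N$. By Lemma 2.2, those of $G$ are non-positive within each argument and non-negative across the two arguments. Adding $a_i$ to $X$ *removes* $i$ from $P(X)$, while adding $b_j$ adds $j$ to $Q(X)$. Thus all second differences of $X\mapsto G(P(X),Q(X))$ are non-positive. The other terms of (2) are modular, so $f_H$ is supermodular.

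Lemma 2.3 gives
$$G(P,Q)\ge M(uv+1)-2\ge Muv\ge0.\tag{3}$$
This implies $f_H\le K$ and property 1. Property 2 holds because $h$ vanishes on pairs of light sets, and every set is light for $\emptyset$.

For property 3, let $I$ consist of the $2w$ bundles with index in $H$. Let $X$ be positive. If one of these bundles enters $X$, then $d_I^{in}(X)\ge K\ge f_H(X)$. If none does, then property 1 gives $a_i\notin X$ and $b_i\in X$ for all $i\in H$. In that case $u=v=w$, and (3) yields $f_H(X)\le K-Mw^2=0$, a contradiction.

For property 4, suppose that $p(I)\le D\tau$ and that $P(I),Q(I)$ are both light. Consider
$$X=\{t_i:i\in[N]\}\cup\{a_i:i\notin P(I)\}\cup\{b_i:i\in Q(I)\}.$$
No edge of $I$ enters $X$, and $P(X)=P(I)$, $Q(X)=Q(I)$. By Lemma 2.3, $f_H(X)\ge K-\frac45K-2>0$. Hence $I$ does not cover $f_H$. □

## 3. Lower bounds (Proofs of Theorems 1.1 and 1.2)

By property 1, the instances of Section 2 are two-sided. By properties 3 and 4, an algorithm with ratio at most $D\tau/(2w)$ must produce a heavy set. We choose $H$ in two ways that make this difficult.

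**Lemma 3.1.** *Suppose that $2Dw\le N$. Fix $w$ disjoint blocks of size $2D$ in $[N]$, and form $H$ by choosing one element from each block, uniformly and independently. Then any fixed $P\subseteq[N]$ is heavy with probability at most $e^{-\tau}$.*

**Proof.** The variable $u=|P\cap H|$ is a sum of independent indicators, and its mean $\mu$ is at most $\rho|P|/2$. Hence $\mathbb E[e^u]\le e^{(e-1)\mu}\le e^{\rho|P|}$. Markov's inequality gives $\Pr[u>\rho|P|+\tau]\le e^{-\tau}$. □

**Proof of Theorem 1.1.** Set
$$N=n/4,\qquad\lambda=\lceil3+2\ln N\rceil,\qquad\gamma=\left\lfloor\left(\frac{N}{10^4\lambda^2\tau}\right)^{1/3}\right\rfloor.$$
If the ratio in the theorem is below $1$, any instance with positive optimum will do. Otherwise, for a small enough absolute constant $C$, this ratio is at most $\gamma$. Put
$$D=100\lambda\gamma^2,\qquad w=50\lambda\gamma\tau.$$
Then $w=5\tau\sqrt{\lambda D}$, $D\tau=2\gamma w$, and $2Dw\le N$. The parameters are therefore admissible, and $K=8DNw^2\le4N^3\le n^3$. We use $f_H$ with $H$ drawn as in Lemma 3.1.

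Fix the random choices of the algorithm and run it on $f_\emptyset$. This is a feasible instance: a positive set entered by no bundle would have $P(X)=Q(X)=[N]$, hence $x,y\ge2w$ and $G\ge K$, which is impossible. Let $X_1,\dots,X_{q'}$ be the queries, where $q'\le q$, and let $I$ be the output. None of these depends on $H$.

By Lemma 3.1, with probability at least $1-2(q+1)e^{-\tau}$ all the sets $P(X_j)$, $Q(X_j)$, $P(I)$, $Q(I)$ are light for $H$. In this event, property 2 shows that the run on $f_H$ is identical and also returns $I$. By properties 3 and 4, either $I$ does not cover $f_H$, or
$$p(I)>D\tau=2\gamma w\ge\gamma\cdot\mathsf{opt}.$$
Averaging over the random choices of the algorithm proves the first assertion. For the second, take $\tau=\lceil\ln(8(q+1))\rceil$. □

Theorem 1.2 needs two known results.

**Fact 3.2** ([8]). *Let $\mathbb F$ be a prime field, let $1\le d<|\mathbb F|$, and let $P\subseteq\mathbb F\times\mathbb F$. The polynomials of degree at most $d$ whose graphs contain more than $\sqrt{d|P|}$ points of $P$ can be listed deterministically in time polynomial in $|\mathbb F|$.*

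**Fact 3.3** ([15]). *Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of any Boolean formula that has exactly one. Then NP = RP.*

**Proof of Theorem 1.2.** Let $\varphi$ be a formula on $d$ variables with a unique satisfying assignment $\alpha$. By adding variables that are forced to be $0$, we may assume that $d$ is large and that the length of $\varphi$ is polynomial in $d$. Set
$$\lambda=d,\qquad\gamma=d^{\lceil1/\varepsilon\rceil},\qquad D=100\lambda\gamma^2,\qquad\tau=dD.$$
Choose a prime $w$ with $50\lambda\gamma\tau\le w\le100\lambda\gamma\tau$, and let $N=w^2$.

All these numbers are polynomial in $d$, and they are admissible for large $d$. We have $\gamma w\le D\tau$ and $K\le8w^5\le n^3$. Since $n=4w^2=O((d\gamma)^6)$, we also have $n^{1/6-\varepsilon}\le\gamma/2$ for large $d$.

Identify $[N]$ with $\mathbb F_w\times\mathbb F_w$. Let $H$ be the graph of the polynomial $z\mapsto\sum_{i=1}^d\alpha_iz^{i-1}$, so $|H|=w$. If $P$ is heavy, then
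$$|P\cap H|>|P|/D+dD\ge2\sqrt{d|P|}.$$
To *decode* $P$, apply Fact 3.2, and test whether the coefficients of some listed polynomial form a satisfying assignment of $\varphi$. Decoding returns either $\alpha$ or nothing, and it returns $\alpha$ whenever $P$ is heavy.

We can now evaluate $f_H(X)$ knowing only $\varphi$. Decode $P(X)$ and $Q(X)$. If $\alpha$ is found, construct $H$ and use (2). Otherwise both sets are light, and we return $f_\emptyset(X)$, which is correct by property 2. Thus a circuit for $f_H$ can be built from $\varphi$ in polynomial time.

Run an algorithm with ratio $n^{1/6-\varepsilon}$ on this instance. With probability at least $1/2$ it returns a cover $I$ with $p(I)\le(\gamma/2)\cdot2w\le D\tau$. By property 4, decoding $P(I)$ and $Q(I)$ then reveals $\alpha$. Fact 3.3 gives NP = RP. □

**Remark.** Both theorems also hold for *reverse covers*, which count the edges leaving a set. It suffices to replace $f_H$ by the supermodular function $X\mapsto f_H(V\setminus X)$. In contrast, for intersecting families the min-power reverse cover problem reduces exactly to its min-cost version [12, Fact 1.4].

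**Remark.** Parallel edges can be removed at the expense of the exponent. Give each $a_i$ and each $t_i$ another $K-1$ copies, and direct the $K$ edges of a bundle to the original head and its copies. Subtract $K$ from (2) for each copy that $X$ separates from its original. This subtracts a cut function, so it preserves supermodularity. No positive set separates a copy from its original, so the proofs still apply. The new instance has $n=O(N^4)$ nodes. Hence, without parallel edges, polynomially many queries still force ratio $\Omega(n^{1/12}/\ln n)$.

## 4. Covering two-sided instances (Proof of Theorem 1.3)

We first treat an abstract problem.

**Two-Part Covering**
*Instance:* A set $U$ of $m\ge2$ elements with a partition $U_1,U_2$, prices $c:U\to(0,1]$, and an oracle for a non-increasing function $\nu:2^U\to\{0,\dots,k\}$. The function $\nu$ is supermodular on each part whenever the choice in the other part is fixed. Some $O\subseteq U$ has $\nu(O)=0$ and $c(O)\le1$.
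*Objective:* Find $S\subseteq U$ of small price with $\nu(S)=0$.

**Theorem 4.1.** *A randomized algorithm finds, with probability at least $1/2$, a solution to Two-Part Covering of price $O(m^{1/3}\ln(mk))$. Its running time is polynomial in $k$ and the input size.*

Put
$$\eta=1/\lceil m^{1/3}\rceil,\qquad L=\lceil2+\ln(100k/\eta)\rceil.$$
Let $R$ contain each $z\in U$ independently with probability $\pi_z=\min\{1,L\eta^2/c(z)\}$. Then $\mathbb E\,c(R)\le Lm^{1/3}$. The algorithm is greedy with respect to
$$F(S)=\mathbb E\,\nu(S\cup R).$$
Like $\nu$, this function is non-increasing and supermodular on each part.

For the analysis, let $O_i=O\cap U_i$. Split $O_2$ into $O^+=\{z\in O_2:c(z)>\eta\}$ and $O^-=O_2\setminus O^+$. Let $W$ contain each element of $O^-$ with probability $\eta$, independently of the other elements and of $R$. The first lemma says that adding $W$ has a limited effect on the distribution of $R$.

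**Lemma 4.2.** *Every $\phi:2^U\to[0,k]$ satisfies $\mathbb E\,\phi(R\cup W)\le e^2\,\mathbb E\,\phi(R)+\eta/100$.*

**Proof.** The density of the distribution of $R\cup W$ with respect to that of $R$ is $\Lambda=\prod_z(1+\xi_z)$. The product is over the elements $z\in O^-$ with $\pi_z<1$, where $\xi_z=\eta(1-\pi_z)/\pi_z$ if $z\in R$, and $\xi_z=-\eta$ otherwise. These variables are independent and satisfy
$$\mathbb E\,\xi_z=0,\qquad\mathbb E\,\xi_z^2\le\frac{\eta^2}{\pi_z}=\frac{c(z)}L,\qquad\xi_z\le\frac{c(z)}{L\eta}\le\frac1L.$$
Since $e^s\le1+s+s^2$ for $s\le1$,
$$\mathbb E(1+\xi_z)^L\le\mathbb E\,e^{L\xi_z}\le1+Lc(z)\le e^{Lc(z)}.$$
As $c(O)\le1$, this gives $\mathbb E\,\Lambda^L\le e^L$. The contribution of the event $\Lambda>e^2$ to $\mathbb E\,\Lambda$ is therefore at most $e^{-2(L-1)}e^L=e^{2-L}$. Hence
$$\mathbb E\,\phi(R\cup W)=\mathbb E[\Lambda\,\phi(R)]\le e^2\,\mathbb E\,\phi(R)+ke^{2-L},$$
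and $ke^{2-L}\le\eta/100$ by the choice of $L$. □

**Lemma 4.3.** *Let $S\subseteq U$. Let $\Delta$ be the largest value of $F(S)-F(S\cup Z)$, where $Z$ ranges over $O_1$, $O_2$, and the sets $O_1+z$ with $z\in O_2$. Then $\Delta\ge\eta\,(F(S)-1/100)/11$.*

**Proof.** Let $S_1=S\cup O_1$. The function $Y\mapsto F(S_1)-F(S_1\cup Y)$ is non-decreasing and submodular on $O_2$, and it vanishes at $\emptyset$. Its value on each singleton is at most $\Delta$. Since $F(S\cup O)=0$ and $|O^+|\le1/\eta$, subadditivity gives
$$F(S)-\Delta\le F(S_1)\le\Delta/\eta+\big[F(S_1)-F(S_1\cup O^-)\big].\tag{4}$$

For a submodular function that vanishes at $\emptyset$, sampling a set at rate $\eta$ retains in expectation at least an $\eta$ fraction of its value [4]. Thus
$$\begin{aligned}
\eta\big[F(S_1)-F(S_1\cup O^-)\big]&\le F(S_1)-\mathbb E\,F(S_1\cup W)\\
&\le\big[F(S)-\mathbb E\,F(S\cup W)\big]+\mathbb E\big[F(S\cup W)-F(S_1\cup W)\big].
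\end{aligned}$$
The first term on the right is at most $\Delta$, because $W\subseteq O_2$. The second equals $\mathbb E\,\phi(R\cup W)$ for
$$\phi(Y)=\nu(S\cup Y)-\nu(S_1\cup Y).$$
Here $\mathbb E\,\phi(R)=F(S)-F(S_1)\le\Delta$. By Lemma 4.2, the second term is at most $e^2\Delta+\eta/100$. Multiplying (4) by $\eta$, we conclude that
$$\eta F(S)\le(3+e^2)\Delta+\eta/100\le11\Delta+\eta/100.\qquad\square$$

**Proof of Theorem 4.1.** Draw $O(mk^2/\eta^2)$ independent copies of $R$, and let $\hat F(S)$ be the average of $\nu(S\cup R)$ over them. This function is non-increasing and supermodular on each part. By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|\hat F(S)-F(S)|\le\eta/1000$ for all $2^m$ sets $S$. Assume that this event occurs.

We use Sviridenko's polynomial-time $(1-1/e)$-approximation for maximizing a non-negative, non-decreasing submodular function under a budget [13]. Start with $S=\emptyset$. While $\hat F(S)>1/4$, and for at most $\lceil30\ln(4k)/\eta\rceil$ iterations, do the following.

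1. For each $Z_0\subseteq U$ with $|Z_0|\le1$ and each $i\in\{1,2\}$, approximately maximize $\hat F(S\cup Z_0)-\hat F(S\cup Z_0\cup Z)$ over the sets $Z\subseteq U_i$ with $c(Z)\le1$.
2. Among the sets $Z_0\cup Z$ found, add to $S$ one that decreases $\hat F$ the most.

Each iteration adds price at most $2$. By Lemma 4.3, and since $\hat F(S)>1/4$, it decreases $\hat F$ by at least
$$\frac12\left(\Delta-\frac{2\eta}{1000}\right)\ge\frac\eta2\left(\frac{\hat F(S)-0.011}{11}-0.002\right)\ge\frac{\eta}{30}\hat F(S).$$
As $\hat F(\emptyset)\le k$, the loop ends with $\hat F(S)\le1/4$.

Finally, draw a fresh copy of $R$ and return $S\cup R$. Since $\nu$ is integral, $\Pr[\nu(S\cup R)>0]\le F(S)\le0.251$. Also, $\Pr[c(R)>10Lm^{1/3}]\le0.1$. Including the sampling error, the total failure probability is below $1/2$. On success, the price is $O(\ln(4k)/\eta+Lm^{1/3})=O(m^{1/3}\ln(mk))$. □

We return to two-sided instances. Define the deficiency of $I\subseteq\mathcal I$ by
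$$\nu(I)=\max\Big\{0,\ \max_{X\subseteq V}\big(f(X)-d_I^{in}(X)\big)\Big\}.$$
It is non-increasing, vanishes exactly on the covers of $f$, and can be computed by submodular minimization [7].

**Lemma 4.4.** *Suppose that the symmetric difference of $I$ and $J$ consists only of source edges, or only of sink edges. Then $\nu(I)+\nu(J)\le\nu(I\cap J)+\nu(I\cup J)$.*

**Proof.** If $\nu(I)=0$ or $\nu(J)=0$, the claim follows from monotonicity. Otherwise let $X$ and $Y$ attain $\nu(I)$ and $\nu(J)$. Both sets are positive.

A source edge that enters $X\cap Y$ enters both $X$ and $Y$. Use this for the edges in the symmetric difference, and use submodularity of the indegree for the edges of $I\cap J$. In the source case we get
$$d^{in}_{I\cup J}(X\cap Y)+d^{in}_{I\cap J}(X\cup Y)\le d^{in}_I(X)+d^{in}_J(Y).$$
A sink edge that enters $X\cup Y$ enters both $X$ and $Y$. So in the sink case the same inequality holds with $X\cap Y$ and $X\cup Y$ interchanged. In either case, combining it with the supermodular inequality for $f$ proves the claim. □

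**Proof of Theorem 1.3.** If the edges of cost zero cover $f$, return them. Otherwise try all values $\beta=2^jc$, where $c$ is a positive edge cost and $0\le j\le\lceil\log_2n\rceil$, and keep the best cover found. One of these values satisfies $\mathsf{opt}\le\beta\le2\,\mathsf{opt}$; consider that value.

For each node $v$ and each level $\ell=\beta2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$, create an element of price $\ell/(3\beta)$. It represents the edges of cost at most $\ell$ that leave $v$. There are $m=O(n\ln n)$ elements.

Put an element in $U_1$ if its node lies in no positive set, which can be tested by submodular minimization. Put all other elements in $U_2$. Then $U_1$ represents only source edges, and $U_2$ represents only sink edges.

For a set $S$ of elements, let $I(S)$ be the union of the edge sets they represent. We have $I(S\cup S')=I(S)\cup I(S')$ and $I(S\cap S')\subseteq I(S)\cap I(S')$. By Lemma 4.4 and monotonicity, $S\mapsto\nu(I(S))$ is supermodular on each part.

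Round the power of each node in an optimal cover up to a level. These levels sum to at most $2\,\mathsf{opt}+\beta\le3\beta$, so they give a feasible set of price at most $1$. Conversely, $p(I(S))\le3\beta\,c(S)$ for every $S$. Theorem 4.1 therefore yields a cover of power $O((n\ln n)^{1/3}\ln(nk))\cdot\mathsf{opt}$. The running time is polynomial, because $k\le|\mathcal I|$. □
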